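\documentclass[acmsmall,nonacm]{acmart}
\setcopyright{none}
\usepackage{booktabs}
\usepackage{cleveref}

\newcommand\ag{\mathtt{allgather}}
\newcommand\ata{\mathtt{alltoall}}
\newcommand\rs{\mathtt{reducescatter}}
\newcommand\perm{\mathtt{allpermute}}
\newcommand\Net{\mathcal{N}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\OPTr{\mathrm{OPT}^{\mathrm{rt}}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\out{\mathrm{out}}

\begin{document}

\title{The price of portability in array redistribution with collective communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compilers for SPMD programs redistribute arrays with a few standard collectives and leave the interconnect to a communication library.
We determine what this division of labour costs, in a model that charges only for bandwidth and lets the library implement each collective optimally.
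Our main setting is the class of \emph{mesh networks}, which contains the tori, fat trees and rail-optimized clusters that are aligned with the device mesh, as well as their overlays.
To every redistribution that needs communication we attach an explicit number $\rho\ge1$, equal to $1$ if the source is not replicated.
When axis sizes are powers of two, one program of four collectives, chosen without knowing the network, is within a factor $6\rho$ of the best protocol on every mesh network, even if that protocol uses network coding.
For arbitrary sizes and $k$ axes the factor is at most $(4k+2)\rho$.
Conversely, no network-independent algorithm built from sends, multicasts and reductions achieves a factor below $\rho/5$.
We also show that, against protocols without coding, a network-dependent choice of over-partitioning removes the part of $\rho$ that is due to idle axes.
Finally, on arbitrary full-duplex networks, for power-of-two sizes and against protocols without coding, a bounded factor is achievable exactly when the source is not replicated, and then three collectives achieve $7$.
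\end{abstract}

\maketitle

\section{Introduction}

Large deep learning models are run as single-program-multiple-data (SPMD) computations in which every array is partitioned over a mesh of devices.
When consecutive operations want different partitionings, the compiler has to \emph{redistribute} the array.
Production compilers do so by calling collective operations~\cite{gspmd,partir}.
The compiler then needs no model of the interconnect, since each platform supplies its own tuned collectives.

Rink, Paszke, Vytiniotis and Schmid~\cite{rink} put this practice on a formal footing.
They synthesize memory-efficient sequences of collectives whose data volume is minimal up to one permutation.
Their guarantee compares collectives with other sequences of the same collectives, and their cost model contains no network.
It therefore leaves open the premise of the approach: is a portable sequence of collectives competitive with a protocol written for the machine at hand?
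Such a protocol can exploit every link and every difference in bandwidth.
Recent work computes topology-specific schedules~\cite{yang} and argues that libraries need a new, topology-aware primitive for redistribution~\cite{m2n}.

We answer the question for bandwidth-bound communication.
Data is arbitrarily divisible, time is set by the most congested link, and each collective is charged the time of its best implementation.
We make the following contributions:
\begin{itemize}
\item
We introduce \emph{mesh networks}, which include tori, fat trees and rail-optimized clusters aligned with the device mesh.
On these networks we convert any protocol for a redistribution into protocols for standard collectives.
(\Cref{sec:networks,sec:domination})

\item
We give a network-independent program of four collectives that is within a factor $6\rho$ of the best protocol on every mesh network, if axis sizes are powers of two.
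The number $\rho$ depends only on the source and target types, and it is $1$ for unreplicated sources.
For arbitrary axis sizes the constant $6$ is unchanged on tori, at most $10$ on trees and at most $4k+2$ with $k$ axes.
(\Cref{sec:program})

\item
We prove that no network-independent algorithm built from sends, multicasts and reductions has a factor below $\rho/5$, for any redistribution that needs communication.
So, up to the constants above, standard collectives are as portable as any such algorithm.
(\Cref{sec:lower})

\item
We extend the upper bound to unreplicated sources that hold partial sums, with factor $8$ for power-of-two sizes.
(\Cref{sec:sums})

\item
We analyze \emph{over-partitioning}, which~\cite{rink} observed and left to future work.
If it is chosen to suit the mesh network, idle axes drop out of $\rho$, at the expense of a larger constant and a comparison with protocols that do not code.
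(\Cref{sec:over})

\item
For arbitrary full-duplex networks, power-of-two sizes and protocols that do not code, we prove a dichotomy.
Three collectives achieve factor $7$ if the source is unreplicated, and otherwise no bounded factor is possible unless the redistribution is local.
(\Cref{sec:arbitrary})
\end{itemize}

\section{Background and motivation}
\label{sec:background}

\subsection{Distributed array types}

A \emph{mesh} is a finite set of axes $a$ with sizes $n_a\ge2$.
Its devices are the elements of the group $H=\prod_a\ZZ_{n_a}$, and $P=|H|$.
For a set $A$ of axes, $H_A=\prod_{a\in A}\ZZ_{n_a}$ is a subgroup of order $P_A$, and $h_A$ is the projection of $h\in H$ to it.
The cosets of $H_A$ are called \emph{$A$-groups}.

We use the distributed types of~\cite{rink}.
A type lists one expression $c\{a_1,\dots,a_j\}s$ for each array dimension, where $s=c\,n_{a_1}\cdots n_{a_j}$ is the global size and $c$ is the tile size.
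No axis occurs twice, and axes that do not occur are \emph{replicated}.
If this expression describes dimension $i$, then $a_l$ has \emph{stride} $c_l=c\,n_{a_1}\cdots n_{a_{l-1}}$, and the entry with index $v$ has coordinate
\[
  \lfloor v_i/c_l\rfloor \bmod n_{a_l}
\]
on that axis.
The \emph{tile} of device $h$ consists of the entries whose coordinates agree with $h$ on all axes that occur in the type.
For uniformly random $v$, the coordinates that one type assigns to its axes are independent and uniform.

\subsection{Redistribution}

Fix a source type and a target type for an array of $N$ entries, with tiles of $L_1$ and $L_2$ entries.
Put $u=N/P$.
Write $x_a(v)$ for the source coordinates of entry $v$ and $y_a(v)$ for its target coordinates.
The axes fall into five classes.
\begin{center}
\begin{tabular}{llll}
\toprule
 & name & in the source & in the target\\
\midrule
$F$ & fixed    & occurs     & occurs with the same dimension and stride\\
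$M$ & moved    & occurs     & occurs with another dimension or stride\\
$G$ & gathered & occurs     & replicated\\
$S$ & sliced   & replicated & occurs\\
$Z$ & idle     & replicated & replicated\\
\bottomrule
\end{tabular}
\end{center}
Thus $L_1=uP_SP_Z$ and $L_2=uP_GP_Z$.
The source is \emph{unreplicated} if $S=Z=\emptyset$.
The redistribution is \emph{local} if $M=G=\emptyset$, in which case each device just slices its own tile.
All other redistributions need communication.

\subsection{Collective operations}

Each of the following operations runs in all $A$-groups at once.
\begin{itemize}
\item $\ata(A,\ell)$: every device cuts an operand of length $\ell$ into $P_A$ equal blocks and sends one to each member of its group, itself included.
\item $\ag(A,\ell)$: every device sends an operand of length $\ell$ to its whole group.
\item $\rs(A,\ell)$: every device supplies an operand of length $\ell P_A$, and each member of a group receives its own block, of length $\ell$, of the group's sum.
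\end{itemize}
Devices may rearrange their data locally between collectives.
Hence, for disjoint $A$ and $B$, the operation $\ata(A\cup B,\ell)$ can be carried out as $\ata(A,\ell)$ followed by $\ata(B,\ell)$.

\subsection{Networks and time}

A \emph{network} $\Net$ is a finite connected multigraph whose nodes are the devices and any number of switches.
Links are full-duplex: each has a positive rational capacity, the same in both directions.

A \emph{task} has finitely many independent inputs, each a vector over a fixed finite field, and each given to some devices.
It requires certain devices to output certain inputs or sums of inputs.
Inputs have rational lengths, and at \emph{scale} $m$ an input of length $\ell$ has $\ell m$ symbols.
Collectives are tasks.
A redistribution is the task whose inputs are the array entries, each of length $1$.
In particular, entries can be split into pieces.
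In practice, a run of array elements with the same source and target coordinates plays the role of an entry.

A \emph{protocol} at scale $m$ is a finite sequence of fixed-length messages over links.
Each message is an arbitrary function of what its sender knows, so coding is allowed and memory is unlimited.
The \emph{time} of a protocol is the maximum, over links and directions, of the number of symbols sent divided by $m$ times the capacity.
This is the usual measure for pipelined schedules~\cite{zhao,yang}.
We write $T_\Net(\cdot)$, or $T(\cdot)$, for the infimum of the time over all scales and protocols for a task.

Protocols can be brought to a common scale by repetition.
So $T$ is proportional to the length of the data, and it is subadditive when tasks are composed or run side by side.
Counting messages gives the \emph{cut bound}.
Suppose that inputs of total length $\ell$ are given only to one side of a cut, and that the other side can recover them when all other inputs are zero.
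Then $T$ is at least $\ell$ divided by the capacity of the cut.

We write $\OPT$ for $T$ of the redistribution.
A \emph{routing protocol} does not code: it forwards every symbol along a forest rooted at devices that hold it, and any node may make copies.
The infimum over routing protocols is $\OPTr\ge\OPT$.

\section{Challenge: one program for every network}
\label{sec:challenge}

A portable algorithm decides what is communicated between which devices, and the library decides how.
We allow far more than the collectives above.

\begin{definition}
A \emph{transfer} has a nonempty set of senders, a nonempty set of receivers and a positive length.
Every sender supplies an operand of that length, and every receiver obtains the sum.
A \emph{call} is a finite set of transfers.
A \emph{portable algorithm} is a finite sequence of calls that performs the redistribution at some fixed scale and does not depend on the network.
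Operands are arbitrary functions of the sender's tile and of the results it obtained from earlier calls.
The time of the algorithm on $\Net$ is the sum of $T_\Net$ over its calls, where the operands of a call are regarded as independent inputs.
\end{definition}

The last clause says that the library treats buffers as opaque.
Calls include the standard collectives, their irregular variants and arbitrary batches of device-to-device messages.

\begin{quote}
{\em Portable redistribution:
Given a redistribution that is not local and a class of networks, find a portable algorithm whose time is at most $C\cdot\OPT$ on every network of the class.}
\end{quote}
The infimum of the achievable $C$ is the \emph{price of portability}.
The programs of~\cite{rink} do not keep $C$ bounded, even on a single switch.

\begin{example}[Rank]
Take $k$ axes of size $2$, and let axis $i$ move from dimension $i$ to dimension $k+i$.
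Under the memory bound of~\cite{rink}, only all-to-alls and permutations are available.
Permutations preserve the tile shape, and each all-to-all of~\cite{rink} enlarges the tile in only one dimension, so $k$ all-to-alls are needed.
On one switch with unit links they take time at least $ku/2$, whereas $\OPT\le u$.
\end{example}

That loss is avoidable.
The next two examples show losses that will turn out to be inherent.

\begin{example}[Idle axes]
On the mesh $\{a:n,\,z:r\}$ consider $[1\{a\}n,\,n]\rightsquigarrow[n,\,1\{a\}n]$.
If the links along $z$ are fast, each of the $r$ replicas should move only a fraction $1/r$ of the data along $a$, and the replicas should then pool their results.
If those links are slow, pooling can be arbitrarily expensive.
\end{example}

\begin{example}[Skew]
\label{ex:skew}
On the mesh $\{a:n,\,b:n\}$ consider $[1\{a\}n,\,n]\rightsquigarrow[1\{b\}n,\,1\{a\}n]$.
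In each $\{a\}$-group, one device holds everything that the group needs.
Its load can be shared only with replicas in other groups, and the links to those may again be slow.
\end{example}

The following number measures both effects.

\begin{definition}
For a device $h$ let
\[
  X(h)=\{v:\ x_M(v)=h_M,\ \ y_{F\cup S}(v)=h_{F\cup S}\}.
\]
These are the entries that the $G$-group of $h$ holds and its $(M\cup G)$-group needs.
The \emph{skew} $\sigma$ and the \emph{replica factor} $\rho$ of the redistribution are
\[
  \sigma=\max_h|X(h)|/L_2,\qquad \rho=\sigma P_Z .
\]
\end{definition}

As $h_{M\cup F\cup S}$ varies, the sets $X(h)$ partition the array, and their average size is $L_2$.
So $\sigma\ge1$.
By independence of coordinates, $\sigma=1$ unless some dimension carries a moved axis in the source and a sliced axis in the target.
In particular, $\rho=1$ for every unreplicated source.
In \Cref{ex:skew} we have $\rho=\sigma=n$.

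\section{Mesh networks}
\label{sec:networks}

From here on, the text gives statements and the main ideas.
Complete proofs are in \Cref{app:proofs}.

\begin{definition}
A \emph{mesh network} is a network whose nodes are arranged in layers.
Layer $\lambda$ has a set $A_\lambda$ of axes and one node $(\lambda,g)$ for each $g\in H_{A_\lambda}$.
One layer, which has all axes, consists of the devices.
The links form families, with one capacity per family, of two kinds:
\begin{itemize}
\item An \emph{axial} family has a layer $\lambda$, an axis $a\in A_\lambda$ and a nonzero $d\in H_{\{a\}}$.
For every $g$ it contains a link between $(\lambda,g)$ and $(\lambda,g+d)$.
\item A \emph{vertical} family has two layers $\lambda\ne\lambda'$.
It joins $(\lambda,g)$ and $(\lambda',g')$ whenever $g$ and $g'$ agree on $A_\lambda\cap A_{\lambda'}$.
\end{itemize}
\end{definition}

Translations by $H$ are automorphisms of a mesh network.
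They act transitively on the links of each family, preserving their orientation.

A \emph{product network} is a mesh network in which all axial families lie in the device layer, and every switch layer omits exactly one axis and is linked only to the devices.
Every link then belongs to one axis.
Tori and hypercubes, with arbitrary bandwidths per axis, are examples.
A \emph{tree network} has a chain of layers with nested axis sets, running from the devices to a single root, and its only families are one vertical family between each two consecutive layers.
It models a fat tree with arbitrary oversubscription.
The general definition also covers rail-optimized clusters, with one switch per host, one per rail and any number of spines.
The union of two mesh networks on the same devices is again a mesh network.

For a set $A$ of axes, the \emph{contraction} $\Net_A$ merges the nodes of a layer that agree on $A$.
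Axial families along axes outside $A$ disappear.
Within each other family, links that have become parallel through the merging are combined and their capacities added.
The result is a mesh network with devices $H_A$.

\begin{lemma}[Contraction Lemma]
\label{lem:contraction}
Let $\Net$ be a mesh network.
\begin{enumerate}
\item[(i)] A protocol for a task on $\Net$ yields a protocol of no greater time on $\Net_A$, in which each device has the inputs and outputs of all devices merged into it.
\item[(ii)] For $\mathit{op}\in\{\ata,\ag,\rs\}$,
\[
  T_\Net(\mathit{op}(A,\ell))=T_{\Net_A}(\mathit{op}(A,\ell P/P_A)).
\]
\item[(iii)] $T_\Net(\rs(A,\ell))\le T_\Net(\ag(A,\ell))$.
\end{enumerate}
\end{lemma}

Contraction makes communication along the other axes free.
Part (ii) says that collectives along $A$ gain nothing from this, because $\Net$ splits into $P/P_A$ thinner copies of $\Net_A$.

\section{Recovering collectives from a redistribution}
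\label{sec:domination}

We have no formula for $\OPT$, and we will not need one.
Instead we use an unknown protocol for the redistribution to implement collectives.
Let $v$ be a uniformly random entry, and for $A\subseteq M$ let
\[
  \delta_A=y_A(v)-x_A(v)\in H_A
\]
be its \emph{displacement}.
Call $A$ \emph{$\alpha$-uniform} if $\Pr[\delta_A=d]\ge\alpha/P_A$ for all $d\in H_A$.

When an axis stays in its dimension and changes its stride, its source and target coordinates are digits of the same number in two mixed-radix systems.
They can be strongly correlated.
Their difference is nevertheless well spread.

\begin{lemma}[Displacement Lemma]
\label{lem:single}
For every moved axis $a$, the set $\{a\}$ is $\frac12$-uniform.
\end{lemma}

Call a redistribution \emph{regular} if, whenever a moved axis occurs in the same dimension in both types, all axes that occur in this dimension in either type have sizes that are powers of one prime.
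Every redistribution over a mesh with power-of-two sizes is regular.
So is every redistribution, over any mesh, in which all moved axes change dimension.

\begin{lemma}[Splitting Lemma]
\label{lem:split}
In a regular redistribution, $M$ is a disjoint union of two $1$-uniform sets.
\end{lemma}

Our constants depend on the following parameter:
\[
\kappa=\begin{cases}
1 & \text{if the redistribution is regular or $\Net$ is a product network,}\\
\min(2,|M|) & \text{otherwise, if $\Net$ is a tree network,}\\
|M| & \text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:assemble}
On a mesh network, suppose that $T(\ata(A,\ell))\le t/\alpha$ for $\alpha\in\{\frac12,1\}$ and every $\alpha$-uniform $A\subseteq M$.
Then $T(\ata(M,\ell))\le2\kappa t$.
\end{lemma}

\begin{theorem}[Domination Theorem]
\label{thm:domination}
For every redistribution and every mesh network,
\[
  T(\rs(G,u))\le T(\ag(G,u))\le\OPT,\qquad T(\ata(M,u))\le2\kappa\cdot\OPT .
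\]
\end{theorem}

After contraction to $G$, the redistribution is an $\ag$.
After contraction to an $\alpha$-uniform set, its translates together contain an $\ata$.
Neither step looks inside the protocol, which is why coding causes no difficulty.

\section{The price of portability}
\label{sec:price}

\subsection{A portable program}
\label{sec:program}

Put $\ell=L_2/P_G=uP_Z$, and split every entry into equal pieces indexed by $H_M\times H_G$.
The \emph{portable program} makes four calls.
\begin{enumerate}
\item $\rs(G,\sigma\ell)$.
Each entry of $X(h)$ is supplied by its holder in the $G$-group of $h$.
The other members supply zeros, and $X(h)$ is padded to length $\sigma L_2$.
Device $h$ receives the pieces $(\cdot,h_G)$ of $X(h)$.

\item $\ata(M,\sigma\ell)$.
Piece $(e,g)$ goes to $M$-coordinate $e$, and the padding is discarded.
Device $h$ now has piece $(h_M,h_G)$ of every entry with $y_{F\cup S}(v)=h_{F\cup S}$.
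There are $P_ML_2$ such entries, so its data has length $\ell$.

\item $\ata(M,\ell)$.
The pieces of $v$ go to $M$-coordinate $y_M(v)$.
The blocks are equal because target coordinates are independent and uniform.
Device $h$ now has the pieces $(\cdot,h_G)$ of its target tile.

\item $\ag(G,\ell)$.
Every device obtains its target tile.
\end{enumerate}
Steps 2 and 3 are the two-phase balancing of Valiant and Brebner~\cite{valiant}, in the deterministic form used for irregular exchanges in~\cite{bader}.

Every entry of $X(h)$ lies in one of $P_G$ source tiles, so $\sigma\ell\le L_1$.
Hence the tiles between calls obey the memory bound $\max(L_1,L_2)$ of~\cite{rink}.
The only operand that can exceed this bound is the zero-filled operand of step 1, of length $\sigma L_2$, and only if $\sigma>1$.
In that case step 1 can be issued in $\lceil\sigma\rceil$ segments with the same total time.

\begin{theorem}[Portability Theorem]
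\label{thm:upper}
For every redistribution and every mesh network, the portable program takes time at most $(4\kappa+2)\,\rho\cdot\OPT$.
For regular redistributions this is $6\rho\cdot\OPT$.
\end{theorem}

The proof also locates $\OPT$.
With $Q=T(\ata(M,u))+T(\ag(G,u))$ it gives
\[
  Q/(2\kappa+1)\ \le\ \OPT\ \le\ 2\rho\,Q .
\]
So for regular redistributions with $\rho=1$, the array size and the two sets $M$ and $G$ determine the optimal time on every mesh network up to a factor $6$.
The rank, the shape and the strides play no further role.

\subsection{A matching lower bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Consider a redistribution that is not local.
If a portable algorithm takes time at most $C\cdot\OPT$ on every tree network with two switch layers, then $C\ge\rho/5$.
\end{theorem}

The proof uses two networks.
On the first, links between different $(M\cup G)$-groups are very slow, which forces the algorithm to keep every transfer inside such a group.
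On the second, an algorithm confined in this way overloads one link.

\begin{corollary}
On mesh networks, the price of portability of a regular redistribution that is not local lies between $\rho/5$ and $6\rho$.
For a redistribution that is not regular, it lies between $\rho/5$ and $(4|M|+2)\rho$.
\end{corollary}

\subsection{Partial sums}
\label{sec:sums}

A contraction over a partitioned dimension leaves an array \emph{unreduced} along some axes.
Let $U$ be the unreduced axes that occur in the target, and let $V$ be those that the target replicates.
The array is a sum of arrays indexed by $H_{U\cup V}$, and device $h$ starts with its tile of summand $h_{U\cup V}$.
We now let $\OPT$ refer to the task of producing the target tiles of the sum.

\begin{theorem}
\label{thm:sums}
Suppose that every axis lies in $F\cup M\cup G\cup U\cup V$.
Then the sequence
\[
  \rs(U\cup V,u);\ \ \ata(M\cup G,u);\ \ \ata(M\cup U,u);\ \ \ag(G\cup V,u)
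\]
performs this task, and on every mesh network it takes time at most $(4\kappa+4)\cdot\OPT$.
\end{theorem}

\section{Over-partitioning along idle axes}
\label{sec:over}

By \Cref{thm:lower}, a compiler can avoid the factor $P_Z$ only by learning something about the network.
We show that one choice is enough: which replicas should pool their work.

Let $W=H_{G\cup Z}$.
A \emph{submesh} is a subgroup of $W$ that is a product of one subgroup of $\ZZ_{n_a}$ for each $a\in G\cup Z$.
For a submesh $K\supseteq H_G$, the \emph{$K$-program} is the portable program with the following changes.
Steps 1 and 4 run on the cosets of $K$, pieces are indexed by $H_M\times K$, and $\ell=L_2/|K|$.
The second index of a device is its position in its coset, taken independently of its $M$-coordinates.
In step 1, one holder in the coset supplies each entry.
The case $K=H_G$ is the portable program, and a larger $K$ over-partitions the array along idle axes.

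\begin{theorem}[Over-partitioning Theorem]
\label{thm:over}
For every redistribution and every mesh network there is a submesh $K\supseteq H_G$ whose $K$-program takes time at most
\[
  (8\kappa+64)(1+\sigma)\cdot\OPTr .
\]
\end{theorem}

For regular redistributions with $\sigma=1$ the factor is an absolute constant, however many replicas there are.
There are at most $P_Z$ candidates for $K$, so timing each of them finds a suitable one.

An optimal routing protocol may use a different multicast forest for every symbol, and the proof has to extract a single $K$ from all of them.
We take $K$ minimal among the submeshes whose cosets seldom pass data to one another.
Most cosets must then be supplied separately from the source, and these paths pay for the all-to-alls.
Minimality forces so much traffic inside each coset that it pays for steps 1 and 4.

\section{Networks without symmetry}
\label{sec:arbitrary}

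Irregular clusters, failed links and arbitrary device placements lie outside the class of mesh networks.
Here we let $\ata$ run on any partition of the devices into equal groups, and we also use the operation $\perm$ of~\cite{rink}, which permutes whole tiles among the devices.
Call a redistribution \emph{nested} if in each dimension one of the two tile sizes divides the other.
This always holds when axis sizes are powers of two.

\begin{theorem}
\label{thm:arbitrary}
Consider a redistribution that is not local.
\begin{enumerate}
\item[(i)] If it is nested and its source is unreplicated, then one portable algorithm of the form $\ata$; $\perm$; $\ag$ takes time at most $7\cdot\OPTr$ on every network.
\item[(ii)] If its source has a replicated axis, then for every portable algorithm the ratio of its time to $\OPTr$ is unbounded over all networks.
\end{enumerate}
\end{theorem}

\section{Discussion}
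\label{sec:discussion}

Our results separate two reasons for abandoning portable collectives.
The first is that they are too regular to express a good schedule.
On mesh networks, for regular redistributions or a bounded number of axes, this costs only a constant factor relative to the best portable guarantee.
The second is that they are chosen without knowledge of the topology.
In the same setting, this costs more than a constant only through replication in the source, and $\rho$ says how much.

The results have several limits.
The model ignores latency and local copying, and we report no experiments.
A library that is within a factor $\gamma$ of optimal multiplies all upper bounds by $\gamma$.
We do not claim that the constants are tight, and in simple cases some of the four calls are redundant.
We have not decided whether the dependence on $|M|$ is necessary for irregular redistributions on general mesh networks.
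Nor have we decided whether a few network-dependent collectives can remove the factor $\sigma$ from \Cref{thm:over}, or whether that theorem and \Cref{thm:arbitrary}(i) hold against coding.

\section{Related work}
\label{sec:related}

\paragraph{Redistribution for machine learning}
The closest work is that of Rink et al.~\cite{rink}, from which we take the distributed types, the memory bound and the idea of over-partitioning.
GSPMD~\cite{gspmd} and PartIR~\cite{partir} lower redistribution to collectives by fixed rules.
Zhuang et al.~\cite{zhuang} and NCCL M2N~\cite{m2n} design topology-aware transfers between disjoint meshes on two-level clusters.
Sending one copy across a slow link and replicating it over fast ones is central to these systems and to the scatter/gather optimization of Narayanan et al.~\cite{narayanan}.
Yang~\cite{yang} computes the optimal bandwidth time of a redistribution on a given network when only holders and receivers may copy data.
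To our knowledge, none of these works bounds a network-independent program against the optimum of each network.

\paragraph{Optimal collectives}
Zhao and Krishnamurthy~\cite{zhao} attain the cut bound for all-gather and reduce-scatter on Eulerian networks, a result that we use, and Yang~\cite{yang} treats further collectives.
The decomposition of all-to-all on product networks is classical~\cite{dimakopoulos}.
Our theorems carry the optimality of such implementations over to redistribution.

\paragraph{Oblivious algorithms and routing}
Bilardi et al.~\cite{bilardi} introduced network-oblivious algorithms and proved optimality across ranges of hierarchical machine models for problems such as matrix multiplication and sorting.
We pursue the same aim for each individual redistribution, on capacitated graphs.
Nassimi and Sahni~\cite{nassimi} route index-bit permutations optimally on one fixed architecture, the mesh-connected SIMD computer.
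Replacing an irregular exchange by two regular ones is a known technique~\cite{valiant,bader}.
What we add is the converse reduction of \Cref{thm:domination}.
The proof of \Cref{thm:over} uses the familiar doubling of trees into tours, Edmonds' arborescence theorem~\cite{edmonds}, and the atom argument for cuts in vertex-transitive graphs that goes back to Mader~\cite{mader}.

\appendix

\section{Proofs of lemmas and theorems}
\label{app:proofs}

\begin{proof}[Proof of \Cref{lem:contraction}]
(i) A merged node simulates all nodes merged into it.
Loads and capacities of combined links both add up, so the time does not increase.

(ii) Let $B$ be the complement of $A$.
Merging turns the $P_B$ independent instances in $\mathit{op}(A,\ell)$ into one instance with operands $P_B$ times as long.
So (i) gives ``$\ge$''.

For ``$\le$'', take a protocol of time $t$ for $\mathit{op}(A,\ell)$ on $\Net_A$.
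For $g\in H_B$, consider the nodes of $\Net$ that agree with $g$ on all axes of $B$ that their layer has.
They span a copy of the graph of $\Net_A$, and the devices of this copy form one $A$-group.
Run the protocol in all $P_B$ copies.

Consider a surviving family of capacity $b$.
Its links are indexed by $H_E$, where $E=A_\lambda$ for an axial family and $E=A_\lambda\cup A_{\lambda'}$ for a vertical one.
In $\Net_A$ its links have capacity $bP_{E\cap B}$.
In $\Net$ each of its links lies in $P_B/P_{E\cap B}$ copies, and so carries at most $P_B\,tb$ in each direction.
Hence $T_\Net(\mathit{op}(A,\ell))\le P_B\,T_{\Net_A}(\mathit{op}(A,\ell))$, as required.

(iii) By (ii) we may work on $\Net_A$, where all devices form one group.
Zhao and Krishnamurthy~\cite[Sections 1.1 and 2]{zhao} prove the following for every network with rational capacities in which each node has equal incoming and outgoing capacity.
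An all-gather of operands of length $\ell$ among all devices can be routed along out-trees in time
\[
  \ell\,\max_Y\frac{\text{number of devices in }Y}{\text{capacity leaving }Y},
\]
where $Y$ ranges over the nonempty node sets that miss some device.
By the cut bound, no protocol is faster.
Reversing the trees, and adding where they merge, gives a reduce-scatter of the same time.
\end{proof}

\begin{proof}[Proof of \Cref{lem:single}]
Let $n=n_a$.
If $a$ changes dimension, then $x_a$ and $y_a$ are independent, and their difference is uniform.
Otherwise both depend on one uniform index $v\in[0,s)$, through two different strides $c<c'$.
Dividing $c$, $c'$ and $s$ by $\gcd(c,c')$, and replacing $v$ by its integer quotient, we may assume that $c$ and $c'$ are coprime.
Since $nc$ and $nc'$ divide $s$, so does $ncc'$.
Put $\Delta=c'-c$ and
\[
  D(v)=\lfloor v/c\rfloor-\lfloor v/c'\rfloor\qquad(v\in\ZZ).
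\]
Up to sign, the displacement is $D(v)\bmod n$.

We first count the integers $v$ with $D(v)=j$.
They are the numbers $v=c(q+j)+r=c'q+r'$ with $q\in\ZZ$, $0\le r<c$ and $0\le r'<c'$.
The second equality says $\Delta q=cj+r-r'$.
So these $v$ correspond bijectively to the integer points $(r,r')\in[0,c)\times[0,c')$ with $r'-r\equiv cj\pmod\Delta$.

Let $e=c\bmod\Delta=c'\bmod\Delta$.
The rectangle $[e,c)\times[0,c')$ splits into horizontal runs of $\Delta$ consecutive points, and $[0,e)\times[e,c')$ splits into vertical runs of $\Delta$ consecutive points.
Each run contains exactly one solution.
Since $e\le c$ and $2e\le c+\Delta=c'$, the number of solutions is at least
\[
  (cc'-e^2)/\Delta\ \ge\ cc'/(2\Delta).
\]

Finally, $D(v+ncc')=D(v)+n\Delta$.
Hence $D\bmod n$ has period $ncc'$, and $\{v:0\le D(v)<n\Delta\}$ is a complete residue system modulo $ncc'$.
Each residue modulo $n$ is taken by $\Delta$ values $j\in[0,n\Delta)$, and so by $D(v)$ for at least $cc'/2$ members of this system.
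Its probability is therefore at least $1/(2n)$.
\end{proof}

\begin{proof}[Proof of \Cref{lem:split}]
Order the pairs (dimension, stride) lexicographically.
Let $M^+$ consist of the moved axes whose pair is larger in the target than in the source, and let $M^-=M\setminus M^+$.
Exchanging source and target swaps the two sets and negates displacements.
So it suffices to show that $\delta_{M^+}$ is uniform.

Let $A_i\subseteq M^+$ be the axes with target dimension $i$.
Then $\delta_{A_i}$ is a function of $v_1,\dots,v_i$.
It is enough to show that it is uniform given $v_1,\dots,v_{i-1}$.
If no axis of $A_i$ has source dimension $i$, then $x_{A_i}$ is fixed by the conditioning, while $y_{A_i}$ is uniform.

Otherwise, by regularity, all axes of dimension $i$ have sizes that are powers of one prime $p$.
All strides in this dimension then have the form $s/p^j$, where $s$ is its size.
Let $c$ be the smallest of them.
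The base-$p$ digits of $q=\lfloor v_i/c\rfloor$ are independent and uniform, and every coordinate in dimension $i$ is a window of consecutive digits of $q$.

For $a\in A_i$, digit $j$ of $y_a-x_a\bmod n_a$ equals, modulo $p$, digit $j$ of $y_a$ plus a function of the lower digits of $y_a$ and of digits $0,\dots,j$ of $x_a$.
Since $a\in M^+$, each argument of this function is either fixed by the conditioning or lies at a lower position of $q$ than digit $j$ of $y_a$.
The windows of the $y_a$ are disjoint.
If we reveal the digits of $q$ from the least significant upwards, each digit of $\delta_{A_i}$ is thus determined at its own step, and it is uniform given the earlier steps.
Hence $\delta_{A_i}$ is uniform.
\end{proof}

\begin{proof}[Proof of \Cref{lem:assemble}]
In the regular case, compose the all-to-alls on the two sets of \Cref{lem:split}.
This takes time at most $2t$.
In all cases, \Cref{lem:single} gives $T(\ata(\{a\},\ell))\le2t$ for each $a\in M$, and composing these gives $2|M|t$.

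Let $\Net$ be a product network.
In $\Net_{\{a\}}$, every switch that belongs to another axis is adjacent to a single device, which can simulate it.
The construction in \Cref{lem:contraction}(ii) then shows that the optimal time of $\ata(\{a\},\ell)$ is approached by protocols that use only links of axis $a$.
The protocols for different axes use disjoint links.
So the time of their composition is the maximum of their times, and $T(\ata(M,\ell))\le2t$.

Let $\Net$ be a tree network.
Direct routing of $\ata(A,\ell)$ puts the load
\[
  (P/P_{A_\lambda})\,\ell\,(1-1/P_{A\cap A_\lambda})
\]
on each direction of the link above a node of layer $\lambda$.
By the cut bound, this is optimal.
Choose $a\in M$ that belongs to the most layers.
Since the axis sets are nested, $M\cap A_\lambda\ne\emptyset$ implies $a\in A_\lambda$, and then $1-1/n_a\ge\frac12$.
So every load for $A=M$ is at most twice the load for $A=\{a\}$, and $T(\ata(M,\ell))\le4t$.
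\end{proof}

\begin{proof}[Proof of \Cref{thm:domination}]
The first inequality is \Cref{lem:contraction}(iii).

Contract to $G$.
Device $g$ of $\Net_G$ holds exactly the $N/P_G$ entries with $x_G(v)=g$, and it needs all entries.
This task is $\ag(G,N/P_G)$.
By \Cref{lem:contraction}(i) and (ii), $T_\Net(\ag(G,u))\le\OPT$.

Now contract to an $\alpha$-uniform set $A\subseteq M$.
Entry $v$ is held only by device $x_A(v)$ and is needed by device $y_A(v)$.
Run all $P_A$ translates of a protocol for this task, on independent arrays.
For all $h,d\in H_A$, every entry with displacement $d$ travels from $h$ to $h+d$ in exactly one translate.
So every ordered pair of devices exchanges at least $\alpha N/P_A$ entries, and
\[
  T_{\Net_A}(\ata(A,\alpha N))\le P_A\cdot\OPT .
\]
By \Cref{lem:contraction}(ii), $T_\Net(\ata(A,u))=T_{\Net_A}(\ata(A,N/P_A))\le\OPT/\alpha$.
Now apply \Cref{lem:assemble}.
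\end{proof}

\begin{proof}[Proof of \Cref{thm:upper}]
Correctness was checked in \Cref{sec:program}.
Steps 1 and 2 have length parameter $\sigma\ell=\rho u$, and steps 3 and 4 have $\ell\le\rho u$.
By \Cref{lem:contraction}(iii), the total time is at most $2\rho Q$.
By \Cref{thm:domination}, $Q\le(2\kappa+1)\OPT$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
Call the $(M\cup G)$-groups \emph{slabs}.
Give each slab a switch with unit links to its devices, and join these switches to a root by links of capacity $\varepsilon$.
The portable program communicates only within slabs, so $\OPT$ is bounded independently of $\varepsilon$.
By the cut bound, a transfer with a sender and a receiver in different slabs takes time $\Omega(1/\varepsilon)$.
As $C$ is finite, every transfer of the algorithm stays within one slab.

\emph{Case $M\ne\emptyset$.}
Call the $(G\cup Z)$-groups \emph{clusters}.
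Give each cluster a switch with very fast links to its devices, and join these switches to a root by unit links.
A cluster holds $P_SL_2$ entries and needs $L_2$.
Each entry is held by $P_S$ clusters and needed by one.
If each holder sends a fraction $1/P_S$ of the entry, every unit link carries at most $L_2$ in each direction.
So $\OPT\le L_2$ when the other links are fast enough.

Let $X'(h)=\{v\in X(h):y_M(v)\ne h_M\}$.
The remaining entries of $X(h)$ lie in the target tile of $h$, so $\max_h|X'(h)|\ge(\sigma-1)L_2$.
The average of $|X'(h)|$ is $L_2\Pr[\delta_M\ne0]$, which is at least $L_2/4$ by \Cref{lem:single}.
Since $\max(\sigma-1,\frac14)\ge\sigma/5$, some $h$ has $|X'(h)|\ge\sigma L_2/5$.

Let $\Gamma$ be the cluster of $h$.
It meets $P_Z$ slabs.
Within each of them, the entries of $X'(h)$ are held only inside $\Gamma$ and are needed outside $\Gamma$.
Call a transfer \emph{outgoing} if it has a sender in $\Gamma$ and a receiver outside $\Gamma$.
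Set all entries outside $X'(h)$ to zero, and fix one of these slabs.
By induction over the calls, the knowledge of its devices outside $\Gamma$ is determined by one vector for each outgoing transfer of the slab, namely the sum of the operands supplied from $\Gamma$.
These transfers therefore have total length at least $|X'(h)|$.

Over all $P_Z$ slabs, the outgoing transfers have total length at least $\rho L_2/5$.
Apply the cut bound to the unit link of $\Gamma$, keeping one operand from $\Gamma$ for each outgoing transfer.
It shows that each call takes at least the total length of its outgoing transfers.
Hence the algorithm takes time at least $\rho L_2/5\ge(\rho/5)\OPT$.

\emph{Case $M=\emptyset$.}
Then $G\ne\emptyset$, $\sigma=1$ and $\rho=P_Z$.
Use the same network with the $Z$-groups as clusters.
A cluster holds $P_SL_2/P_G$ entries and needs $L_2$.
Each entry is held by $P_S$ clusters and needed by $P_G$.
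Sending fractions $1/P_S$ as before gives $\OPT\le L_2$.

The members of a $G$-group have the same target tile and disjoint source tiles.
So some device lacks at least $L_2/2$ entries of its target tile, and so do all $P_Z$ devices of its cluster.
These devices lie in different slabs.
Each of them must therefore receive its own transfers, of total length at least $L_2/2$, that have a sender outside the cluster.
By the cut bound, the time is at least $\rho L_2/2$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:sums}]
Split each entry into pieces indexed by $H_{M\cup G\cup U\cup V}$.
The first call gives device $h$ the summed pieces of its source tile whose index agrees with $h$ on $U\cup V$.
The second call sends each piece to the $(M\cup G)$-coordinates of its index.
Device $h$ then has one piece of every entry with $y_F(v)=h_F$, of total length $u$.
The third call sends the pieces of $v$ to coordinates $y_{M\cup U}(v)$, in equal blocks.
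The fourth call assembles the target tiles.

For $B\in\{U,U\cup V\}$, contract to $B$ and set to zero all summands whose index is nonzero outside $B$.
Each device $g$ then holds one summand of the whole array and learns the sums of the entries with $y_U(v)=g_U$.
If $B=U\cup V$, split these entries into $P_V$ parts and let $g$ keep only part $g_V$.
This solves $\rs(B,N/P_B)$, so $T(\rs(B,u))\le\OPT$ by \Cref{lem:contraction}.

For $B\in\{G,G\cup V\}$, contract to $B$.
Every device learns the whole sum.
Let device $g$ write its data into one of its summands, at the entries with $x_G(v)=g_G$, using only part $g_V$ of each entry if $B=G\cup V$.
Set everything else to zero.
This solves $\ag(B,N/P_B)$, so $T(\ag(B,u))\le\OPT$.

With all summands but one set to zero, the argument of \Cref{thm:domination} gives $T(\ata(M,u))\le2\kappa\OPT$.
The operation $\ag(G,u)$ delivers everything that $\ata(G,u)$ does.
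The operation $\rs(U,u)$ implements $\ata(U,u)$ if each sender writes into its own slot of each output block.
So each of the two all-to-alls takes time at most $(2\kappa+1)\OPT$, and the total is at most $(4\kappa+4)\OPT$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:over}]
Take a routing protocol of time $t$.
We find a $K$ whose program takes time at most $(8\kappa+64)(1+\sigma)t$.
This suffices, since there are finitely many submeshes.

\emph{Walks.}
The displacement of a walk from device $h$ to device $h'$ is $h'-h$.
To \emph{project} the walk to a set $A$ of axes, overwrite the coordinates outside $A$ of all its nodes by those of $h$, and drop the axial steps that collapse.
A displacement $d$ becomes $d_A$, and no oriented family of links is used more often than before.

Call $w\colon H\to\mathbb{Q}_{\ge0}$ \emph{feasible in time $s$} if, within time $s$, all devices $h$ can simultaneously route data of length $u\,w(d)$ to $h+d$ for all $d$.
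Let $B_f$ be the total capacity of an oriented family $f$.
We use the following observation.
\begin{quote}
$(*)$ Suppose that a random collection of walks uses each $f$ at most $sB_f/N$ times in expectation.
Let $w(d)$ be the expected number of its walks with displacement $d$.
Then $w$ is feasible in time $s$.
\end{quote}
Indeed, along all $P$ translates of each walk, send $u$ times its expected multiplicity.
The total load on $f$ is at most $Pu\cdot sB_f/N=sB_f$, and by transitivity it is spread evenly over $f$.

\emph{Entry paths and hops.}
Choose a uniformly random symbol of the array, and let $v$ be the entry that contains it.
The devices that need it, its \emph{targets}, form a coset of $W$.
After pruning, the protocol sends it along disjoint trees that are rooted at holders, cover the targets and have only targets as leaves.
These trees use each $f$ at most $tB_f/N$ times in expectation.

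Traverse the trees one after another in depth-first order, and list the targets in order of first visit.
For the first target of a tree, call the path from the root its \emph{entry path}; it may be empty.
For every other target, call the part of the traversal since the previously listed target its \emph{hop}.
The entry paths satisfy the hypothesis of $(*)$ with $s=t$.
Entry paths and hops together use each tree link at most once in each direction, so they satisfy it with $s=2t$.

Let $\mathcal{C}$ consist of the hops and of the entry paths projected to $G$.
All their displacements lie in $W$.
Let $w(d)$ be the expected number of walks in $\mathcal{C}$ with displacement $d$, and put $\out(K)=\sum_{d\notin K}w(d)$.
The listing has the following property for every submesh $K$.
\begin{quote}
$(**)$ In each of the $|W|/|K|$ cosets of $K$ among the targets, the first listed target has either an entry path or a hop with displacement outside $K$.
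\end{quote}

\emph{Choice of $K$.}
Call a submesh $K$ \emph{closed} if $\out(K)\le|W|/(8|K|)$.
The submesh $W$ is closed.
Let $K$ be a closed submesh that is minimal under inclusion.
Put $J=|W|/|K|$, so that $\ell=L_2/|K|=Ju$.

We claim that $K\supseteq H_G$.
Otherwise, since $K$ is a product, at least $J/2$ of the cosets contain no device with $G$-coordinates $x_G(v)$.
All roots have these $G$-coordinates.
So an entry path into such a coset, projected to $G$, has displacement outside $K$.
By $(**)$ we would get $\out(K)\ge J/2$, contradicting closedness.

\emph{The all-to-alls.}
Let $E$ be the number of entry paths, and keep $\min(E,J)$ of them.
By $(**)$ and closedness, $\EE[\min(E,J)]\ge J-\out(K)\ge7J/8$.
Let $A\subseteq M$ be $\alpha$-uniform, with $\alpha\in\{\frac12,1\}$.
Projected to $A$, every entry path has displacement $\delta_A$.
Define a measure on $H_A$ by
\[
  \mu(d)=\EE\big[\mathbf{1}\{\delta_A=d\}\min(E,J)/J\big].
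\]
By $(*)$, $J\mu$ is feasible in time $t$.
The measure $\mu$ arises from the law of $\delta_A$ by removing mass at most $\frac18$.

Let $\omega$ be the uniform distribution on $H_A$, and put $\mu'=\min(\mu/\alpha,\omega)$ and $\eta=\omega-\mu'\ge0$.
The law of $\delta_A$ is at least $\alpha\omega$, so $\eta$ has total mass $|\eta|\le1/(8\alpha)\le\frac14$.
Convolving on $H_A$,
\[
  \mu'*\mu'=(1-2|\eta|)\,\omega+\eta*\eta\ \ge\ \omega/2 .
\]
The demand $J\mu'*\mu'$ can be routed in two legs.
Each leg has demand at most $J\mu'$, because $\mu'$ has mass at most $1$, and so takes time at most $t/\alpha$.
Hence $J\omega$ is feasible in time $4t/\alpha$.
That is, $T(\ata(A,\ell))\le4t/\alpha$.
By \Cref{lem:assemble},
\[
  T(\ata(M,\ell))\le8\kappa t .
\]

\emph{The all-gather and the reduce-scatter.}
Assume $|K|>1$, since otherwise these calls are free.
Take the walks of $\mathcal{C}$ with displacement in $K$, and project each to a uniformly random subset of $G\cup Z$.
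The displacements stay in $K$.
By $(*)$, the resulting function $w'$ on $K$ is feasible in time $2t$.
Consider the digraph on $K$ with an arc of capacity $u\,w'(d)$ from each $g$ to $g+d$.
We show that all its cuts have capacity at least $L_2/32$.

Every vertex has equal incoming and outgoing capacity, so the cut function is symmetric.
It is also submodular and invariant under translation.
Let $K'$ be a smallest side of a minimum cut, translated so that it contains $0$.
Then $|K'|\le|K|/2$.
For $d\in K'$, the sets $K'$ and $K'+d$ intersect, so their union is not all of $K$.
By submodularity their intersection is again a side of a minimum cut, which forces $K'+d=K'$.
Thus $K'$ is a proper subgroup of $K$, and the minimum cut has capacity
\[
  u\,|K'|\sum_{d\in K\setminus K'}w'(d).
\]

Let $K^\circ=\prod_a(K'\cap H_{\{a\}})\subseteq K'$.
This submesh is properly contained in $K$, so it is not closed, and $|K|\ge2|K^\circ|$.
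Therefore
\[
  \sum_{d\in K\setminus K^\circ}w(d)=\out(K^\circ)-\out(K)
  \ \ge\ \frac{|W|}{16|K^\circ|}\ \ge\ \frac{|W|}{16|K'|}.
\]
If $d\notin K^\circ$, then $d_{\{a\}}\notin K'$ for some axis $a$.
For two sets of axes that differ only in $a$, at most one of the two projections of $d$ lies in $K'$.
So a random projection of $d$ lies outside $K'$ with probability at least $\frac12$.
The minimum cut is thus at least $u|W|/32=L_2/32$.

Edmonds' theorem~\cite{edmonds} states that a digraph has $k$ arc-disjoint spanning out-trees with a given root if at least $k$ arcs leave every proper vertex set that contains the root.
After clearing denominators, it gives for every root a fractional packing of spanning out-trees of total weight $L_2/32$ in our digraph.
So one device in every coset of $K$ can broadcast data of length $\ell=L_2/|K|$ to its coset in time $(32/|K|)\cdot2t$, simultaneously for all cosets.
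Summing over the $|K|$ roots, the all-gather of step 4 takes time at most $64t$.
Reversing the trees and walks, and adding at the devices, gives a reduce-scatter with the same length parameter and time.

Steps 1 and 2 have length parameter $\sigma\ell$.
The four steps therefore take time at most $(64\sigma+8\kappa\sigma+8\kappa+64)\,t$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:arbitrary}]
(i) Cut the array into boxes whose size in each dimension is the larger of the two tile sizes.
By nestedness, each box is a union of source tiles and also a union of target tiles.
Within a box, every source tile meets every target tile in the same number of entries, namely the product over all dimensions of the smaller tile size.
Let $D_b$ be the set of devices whose source tile lies in box $b$, and let $D'_b$ be the set of those whose target tile does.
All these sets have the same size $q$.

Split the entries into pieces indexed by $H_G$.
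Let $R'$ be the task in which device $h$ needs only piece $h_G$ of each entry of its target tile.
Since the source is unreplicated, each piece has one holder and one destination.
In $R'$, each device of $D_b$ sends data of length $u/q$ to each device of $D'_b$.

Fix a permutation $\pi$ of $H$ with $\pi(D_b)=D'_b$ for all $b$.
The algorithm first runs an all-to-all on the groups $D_b$, after which $h$ has what $\pi(h)$ needs in $R'$.
It then applies $\perm$ with $\pi$, and finally $\ag(G,u)$.

A routing protocol of time $t$ for the redistribution contains a routing of $R'$ along paths.
Since links are full-duplex, the reversed paths also take time at most $t$.
We implement the three calls as follows.
\begin{itemize}
\item For the all-to-all, spread each message evenly over the intermediate devices $D'_b$.
This uses $R'$ and its reverse once each, and takes time at most $2t$.
\item For the permutation, spread the tile of $h$ evenly over the $q^2$ routes $h\to h'\to h''\to\pi(h)$ with $h'\in D'_b$ and $h''\in D_b$.
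In each of the three legs every pair carries $u/q$, so the time is at most $3t$.
\item For the all-gather, send the pieces back to their holders by the reverse of $R'$, and then run the given protocol.
This takes time at most $2t$.
\end{itemize}
The total is at most $7t$.

(ii) The redistribution needs communication, so some transfer has a sender $h$ and a receiver $h'\ne h$.
Every source tile has $P_{S\cup Z}\ge2$ holders.
Hence the devices can be divided into $P_{S\cup Z}$ classes, each with exactly one holder of every source tile, so that $h$ and $h'$ lie in different classes.
Give each class a switch with unit links to its devices, and join these switches to a root by links of capacity $\varepsilon$.
Each class holds the whole array, so $\OPTr$ is bounded independently of $\varepsilon$.
By the cut bound, the call that contains the chosen transfer takes time $\Omega(1/\varepsilon)$.
\end{proof}

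\end{document}
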